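\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Quantitative MRI without regularization]{Quantitative Magnetic Resonance Imaging: From the Non-Convexity of the Bloch Manifold to Stability without Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

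\begin{document}

\begin{abstract}
Integrated physics-based models of quantitative magnetic resonance imaging (qMRI) recover maps of the relaxation times $T_1$, $T_2$ and of the proton density $\rho$ from one non-linear equation. For data on a bounded part of $k$-space the linearized equation is severely ill-posed, and it is customary to regularize all three maps. We ask whether this is necessary in the model of [Dong, Hinterm\"uller and Papafitsoros, 2019]. Under box constraints alone, $\rho$ is always unstable, but the maps $T_1$, $T_2$ depend continuously on the data exactly when their fingerprints are not mixtures of other fingerprints. Under a second-order form of this condition, every approximate solution attains the optimal convergence rate, for all degrees of smoothness of the true maps at once. We verify the condition for inversion recovery balanced steady-state sequences with any constant acute flip angle and any non-zero phase increment. Three frames suffice for small increments, and six for alternating phases. For the increment zero, stability fails near an explicit curve in the $(T_1,T_2)$-plane, however many frames are acquired. For the protocols of the cited work this curve passes close to the parameters of white matter.
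\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
Quantitative magnetic resonance imaging (qMRI) assigns to every point of a slice $\Omega$ a proton density $\rho$ and a pair of relaxation times $\theta=(T_1,T_2)$. A tissue responds to a train of $L$ pulses with transverse magnetizations $m_1(\theta),\dots,m_L(\theta)$, called its fingerprint. The fingerprints of all admissible tissues form the observable part of the Bloch manifold. Magnetic Resonance Fingerprinting \cite{Ma} and its iterative version BLIP \cite{Davies} compare reconstructed magnetizations with a finite sample of this manifold. Dong, Hinterm\"uller and Papafitsoros \cite{DHP} instead posed qMRI in function space, as the equation
\begin{equation}\label{eq:Q}
Q(\rho,\theta):=\Big(\F\big(\rho\, m_\ell(\theta)\big)\big|_{K_\ell}\Big)_{\ell=1}^L=D
\end{equation}
with pointwise bounds on $\rho$ and $\theta$; see also \cite{Sbrizzi}. Here $\F$ is the Fourier transform and $K_\ell$ is the bounded part of $k$-space measured in frame $\ell$.

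The derivative of $Q$ is compact, so the linearized equation is blind to rapid oscillations in any of the unknowns. Known stability results avoid this difficulty through additional information. The estimate in \cite[Section 3.2]{DHP} takes the whole magnetization vector, at every point of $\Omega$, as its datum. For the Bloch--Torrey equation, Kaltenbacher \cite{Kal} obtains well-posedness on a subspace adapted to the sampling, as well as linearized uniqueness without stability estimates. Logarithmic estimates for Fourier extrapolation, such as those in \cite{IN}, require smoothness of both images that are compared. Accordingly, reconstruction methods for \eqref{eq:Q} stop an iteration early \cite{DHP} or penalize the roughness of all three maps \cite{DHS}.

Yet $Q$ need not share the blindness of its derivative. A map $\theta$ which oscillates rapidly between several tissues produces, in the limit, an average of their fingerprints. The Bloch manifold is non-convex \cite[Proposition 4.2]{DHP}, so this average may differ from the fingerprint of every single tissue, and then the data reveal the oscillation. In \cite{DHP} non-convexity appears as an obstacle to projection methods. We ask whether it is also a source of stability: \emph{does equation \eqref{eq:Q} determine the relaxation times stably without any regularization?}

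\subsection{Our contribution}
In the first part we answer this question in terms of the geometry of the Bloch manifold. Theorem \ref{thm:iff} shows that $\theta$ depends continuously on the data at a true map $\theta^*$ if and only if almost every value of $\theta^*$ is \emph{pure}, meaning that its fingerprint is not a mixture of others. The density is never stable. Theorem \ref{thm:rate} is quantitative. If all admissible tissues are \emph{exposed}, which is a second-order form of purity, and $\theta^*$ has smoothness $s>0$, then
\begin{equation}\label{eq:rate}
\norm{\theta-\theta^*}_{L^2}\le C\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)^{s}
\end{equation}
for every feasible pair $(\rho,\theta)$ whose data are within $\delta$ of the exact data. No smoothness is required of $\theta$, of $\rho$ or of the true density. By Theorem \ref{thm:lower}, no method has a better order of convergence, even if it is told $s$, $\delta$ and the density.

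In the second part we examine these conditions for the inversion recovery balanced steady-state free precession (IR-bSSFP) dynamics of \cite{DHP}, with a constant acute flip angle and a constant phase increment between pulses. For every non-zero increment, all tissues are exposed after finitely many frames (Theorem \ref{thm:exposed}). The increment zero, which is used in the experiments of \cite{DHP}, is the only exception. For it, every tissue near an explicit curve has exactly the signal of a mixture of its neighbours, in all frames. Away from that curve, six frames give stability on small parameter boxes (Theorem \ref{thm:critical}).

Several ingredients come from earlier work. That weak convergence to extreme points is strong is a principle of Visintin \cite{Vis}, and the sufficiency part of Theorem \ref{thm:iff} is a version of it for cones. Abstract examples in \cite{EKN,Schock} show that an equation and its linearization need not be ill-posed together. Testing a measure on the graph of a function against non-negative polynomials is a device of moment methods \cite{Marx}. Mixtures of fingerprints are studied in \cite{Tang,GP}. The recovery theorem of \cite{GP} starts from a complete series of images and assumes a non-degenerate dual certificate, which is examined numerically. Here the certificates are constructed and the data are band-limited. To our knowledge, the estimate \eqref{eq:rate} for unregularized solutions and the classification of the sequences are new.

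\subsection{Structure of the paper}
Section \ref{sec:background} fixes the model. Section \ref{sec:stability} contains the stability analysis for arbitrary flip angles and phases. Section \ref{sec:geometry} treats constant flip angles and locates the critical curve for the protocols of \cite{DHP}. One computation is deferred to the Appendix.

\section{Background on the qMRI-operator}\label{sec:background}

\subsection{Discrete Bloch dynamics}
Fix a repetition time $TR>0$. We describe a tissue either by $\theta$ or by
\[
\eta=(a,b):=\big(e^{-TR/T_1},\,e^{-TR/T_2}\big),
\]
and we use matching decorations, so that $\theta^*$ corresponds to $\eta^*=(a^*,b^*)$. Given flip angles $\alpha_\ell\in(0,\pi)$ and phases $\phi_\ell$, the IR-bSSFP recursion of \cite[Section 4.1]{DHP} is
\begin{equation}\label{eq:bloch}
M_\ell=E\,R_{\phi_\ell}R_x(\alpha_\ell)R_{\phi_\ell}^\top M_{\ell-1}+(1-a)M_e,\qquad M_0=-M_e,
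\end{equation}
where $M_e=(0,0,1)^\top$, $E=\operatorname{diag}(b,b,a)$ and
\[
R_\phi=\begin{pmatrix}\cos\phi&\sin\phi&0\\-\sin\phi&\cos\phi&0\\0&0&1\end{pmatrix},\qquad
R_x(\alpha)=\begin{pmatrix}1&0&0\\0&\cos\alpha&\sin\alpha\\0&-\sin\alpha&\cos\alpha\end{pmatrix}.
\]
Only $m_\ell=(M_\ell)_x+\mathrm{i}(M_\ell)_y$ is measured. Each quotient $m_\ell/b$ is a polynomial in $\eta$, and we put
\[
V_L:=\operatorname{span}_{\R}\big\{\re (m_\ell/b),\ \im (m_\ell/b):\ 1\le \ell\le L\big\}.
\]
Since $m_1/b$ is a non-zero constant, $V_L$ contains the constants.

\subsection{Feasible maps and sub-sampling}
The following is in force throughout.

\begin{assumption}\label{ass:standing}
The set $\Omega$ is a non-empty open subset of the unit disc. The masks $K_\ell\subset\R^2$ are compact and have non-empty interior. The set $C_{ad}\subset\{0<T_2<T_1\}$ is a compact box with non-empty interior, and $0<\rho_-<\rho_+$.
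\end{assumption}

A measurable map $\x=(\rho,\theta):\Omega\to[\rho_-,\rho_+]\times C_{ad}$ is called \emph{feasible}. In the variable $\eta$, the box $C_{ad}$ becomes a compact box $\Sigma$ in $\mathcal D:=\{0<b<a<1\}$, and this change of variables is bi-Lipschitz. We write $\F g(k)=\int_\Omega g(r)e^{-\mathrm{i}k\cdot r}dr$ and measure the data \eqref{eq:Q} in the norm of $\prod_\ell L^2(K_\ell)$. The masks may, for example, consist of Cartesian or radial strips.

The operator $g\mapsto\F g|_{K_\ell}$ is compact on $L^2(\Omega)$. It is injective because $\F g$ is analytic. Hence, for feasible maps,
\begin{equation}\label{eq:weak}
Q(\x_n)\to Q(\x^*)\quad\Longleftrightarrow\quad
\rho_nb_nf(\eta_n)\rightharpoonup\rho^*b^*f(\eta^*)\ \text{ in }L^2(\Omega)\text{ for all }f\in V_L.
\end{equation}

\subsection{Pure and exposed tissues}
We say that $f$ has a \emph{double zero} at a point if $f$ and $\nabla f$ vanish there.

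\begin{definition}\label{def:pure}
A probability measure $\nu$ on $\Sigma$ \emph{represents} $\eta_0\in\Sigma$ if $\int f\,d\nu=f(\eta_0)$ for all $f\in V_L$. The tissue $\eta_0$ is \emph{pure} if only the Dirac measure at $\eta_0$ represents it. It is \emph{exposed} if
\begin{enumerate}
\item[(E1)] the map $f\mapsto(f(\eta_0),\nabla f(\eta_0))$ from $V_L$ to $\R^3$ is onto, and
\item[(E2)] some $f\in V_L$ has a double zero with positive definite Hessian at $\eta_0$ and is positive on $\Sigma\setminus\{\eta_0\}$.
\end{enumerate}
\end{definition}

If $\nu$ represents $\eta_0$, then the mixture with weights $(b_0/b)\,d\nu$ has the fingerprint of $\eta_0$, and every such mixture arises in this way. The pure tissues form the Choquet boundary of $V_L$. By (E2), exposed tissues are pure. Both properties persist when further frames are added.

\section{Stability analysis of the unregularized equation}\label{sec:stability}

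\subsection{Continuous dependence on the data}

\begin{theorem}\label{thm:iff}
Let $\x^*$ be feasible with $\rho_-<\rho^*<\rho_+$ almost everywhere. The following are equivalent.
\begin{enumerate}
\item[(a)] Every feasible sequence with $Q(\x_n)\to Q(\x^*)$ satisfies $\theta_n\to\theta^*$ in $L^2(\Omega)$.
\item[(b)] The tissue $\eta^*(r)$ is pure for almost every $r\in\Omega$.
\end{enumerate}
Whether or not they hold, some feasible sequence satisfies $Q(\x_n)\to Q(\x^*)$ and $\rho_n\not\to\rho^*$ in $L^2(\Omega)$.
\end{theorem}

\begin{proof}
Assume (b) and let $Q(\x_n)\to Q(\x^*)$. It is enough to find a subsequence along which $\theta_n\to\theta^*$. The images of the measures $\rho_nb_n\,dr$ under $r\mapsto(r,\eta_n(r))$ have a weak-$*$ convergent subsequence on $\overline\Omega\times\Sigma$. By \eqref{eq:weak} with $f=1$, the first marginal of the limit is $\rho^*b^*\,dr$. Disintegration gives probability measures $\nu_r$ such that
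\[
\rho_nb_nf(\eta_n)\rightharpoonup\rho^*b^*\int f\,d\nu_r\qquad\text{for all }f\in C(\Sigma).
\]
Letting $f$ run through a basis of $V_L$, we see that $\nu_r$ represents $\eta^*(r)$ for almost every $r$. It is therefore the Dirac measure at $\eta^*(r)$. Now take $f=1,a,b,|\eta|^2$ and expand the square to obtain $\int_\Omega\rho_nb_n|\eta_n-\eta^*|^2dr\to0$. This proves (a).

Assume that (b) fails. Let $v(\eta_0)$ be the maximum of $\int|\eta-\eta_0|^2d\nu$ over the measures representing $\eta_0$. By weak-$*$ compactness, $v$ is upper semicontinuous. Hence there are $\epsilon>0$ and a set $U\subset\Omega$ of positive measure on which $v(\eta^*)\ge\epsilon$ and $\rho_-+\epsilon\le\rho^*\le\rho_+-\epsilon$. Put $\x_n=\x^*$ outside $U$. Divide $U$ into finitely many measurable cells of diameter at most $1/n$, on each of which $(\rho^*,\eta^*)$ varies by at most $1/n$.

Let $(\rho_0,\eta_0)$ be a value of $(\rho^*,\eta^*)$ on a given cell. By Carath\'eodory's theorem, $v(\eta_0)$ is attained by a finitely supported measure. Let $\nu$ be the convex combination of that measure, with weight $t$, and the Dirac measure at $\eta_0$. Put $\sigma=\int(b_0/b)\,d\nu=1+O(t)$. Split the cell into one piece for each atom $\eta$ of $\nu$, of relative measure $b_0\nu(\{\eta\})/(\sigma b)$, and set $(\rho_n,\eta_n)=(\sigma\rho_0,\eta)$ on that piece.

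For a small $t>0$, independent of $n$ and of the cell, $\x_n$ is feasible. For $f\in V_L$ the mean of $\rho_nb_nf(\eta_n)$ over the cell equals $\rho_0b_0f(\eta_0)$, so $Q(\x_n)\to Q(\x^*)$ by \eqref{eq:weak}. The mean of $|\eta_n-\eta_0|^2$ over the cell is at least a fixed multiple of $t\epsilon$. Thus (a) fails.

For the last assertion take $\theta_n=\theta^*$ and $\rho_n=\rho^*+\min\{\rho^*-\rho_-,\rho_+-\rho^*\}\sin(nr_1)$.
\end{proof}

The regularization theory of the Levenberg--Marquardt method \cite{Hanke}, to which \cite{DHP} refers, assumes that $Q$ is well approximated by its derivative. In the stable case this assumption is false.

\begin{corollary}\label{cor:tcc}
Let $\x^*$ take values in a compact subset of the interior of $[\rho_-,\rho_+]\times C_{ad}$, and let \textup{(b)} hold. Then for no $\tau<1$ does the tangential cone condition
\[
\norm{Q(\x^*+\mathbf h)-Q(\x^*)-Q'(\x^*)\mathbf h}\le\tau\norm{Q(\x^*+\mathbf h)-Q(\x^*)}
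\]
hold for all $\mathbf h$ in an $L^\infty$-neighbourhood of zero.
\end{corollary}

\begin{proof}
The increments $\mathbf h_n=(0,\epsilon\sin(nr_1),0)$ tend weakly to zero, so $Q'(\x^*)\mathbf h_n\to0$ by compactness. For small $\epsilon$ the condition would give $Q(\x^*+\mathbf h_n)\to Q(\x^*)$, contradicting (a).
\end{proof}

\subsection{Convergence rates}
For $s,A>0$, let $\mathcal X_{s,A}$ be the set of feasible $\x^*$ for which $\theta^*$ has an extension $\tilde\theta$ to $\R^2$ with
\[
\|\tilde\theta\|_{L^\infty}+\|\tilde\theta\|_{B^s_{2,\infty}}\le A.
\]
The Besov space $B^s_{2,\infty}$ contains $H^s$. For $s=1/2$ it also contains $BV\cap L^\infty$, so maps with jumps are included. Constants $C$ may depend on $s$, $A$, the pulse sequence and the data of Assumption \ref{ass:standing}.

The main step is to choose the function in (E2) as a polynomial in the point at which it vanishes. We can then insert a band-limited approximation of $\eta^*$ for that point and obtain a band-limited test function.

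\begin{lemma}\label{lem:certificate}
The exposed points form a relatively open subset of $\Sigma$. If every point of $\Sigma$ is exposed, there are $\epsilon>0$ and a polynomial $G$ on $\R^2\times\R^2$ such that, for every $\zeta\in\R^2$, the function $G(\cdot,\zeta)$ belongs to $V_L$ and has a double zero at $\zeta$, and
\[
G(\eta,\zeta)\ge|\eta-\zeta|^2\qquad\text{if }\eta\in\Sigma\text{ and }\operatorname{dist}(\zeta,\Sigma)\le\epsilon.
\]
\end{lemma}

\begin{proof}
Let $\eta_0$ be exposed and take $f$ from (E2). By (E1), there are $f_1,f_2,f_3\in V_L$ such that the determinant $J(\zeta)$ of the vectors $(f_i(\zeta),\nabla f_i(\zeta))$ satisfies $J(\eta_0)=1$. Cramer's rule gives polynomials $J_i$, vanishing at $\eta_0$, for which
\[
G_0(\cdot,\zeta)=J(\zeta)f-\sum_{i=1}^3J_i(\zeta)f_i
\]
has a double zero at $\zeta$, for every $\zeta$. As $\zeta\to\eta_0$, this polynomial tends to $f$. So for $\zeta$ near $\eta_0$ its Hessian is uniformly positive definite on a fixed ball about $\eta_0$, and it is uniformly positive on the rest of $\Sigma$. After multiplication by a constant, $G_0(\eta,\zeta)\ge2|\eta-\zeta|^2$ for $\eta\in\Sigma$ and $\zeta$ in a neighbourhood of $\eta_0$ in $\R^2$. Since (E1) is an open condition, the first assertion follows.

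If all points are exposed, finitely many such neighbourhoods, with polynomials $G_j$, cover a closed $\epsilon$-neighbourhood of $\Sigma$. A subordinate continuous partition of unity $(p_j)$ gives $\sum_jp_j(\zeta)G_j(\eta,\zeta)\ge2|\eta-\zeta|^2$. The double zeros imply $|G_j(\eta,\zeta)|\le C|\eta-\zeta|^2$ on bounded sets. We may therefore replace each $p_j$ by a uniformly close polynomial, at the cost of the factor $2$.
\end{proof}

\begin{proposition}\label{prop:samples}
Let every point of $\Sigma$ be exposed. Let $\x^*\in\mathcal X_{s,A}$, let $\x$ be feasible, and put $g_\ell=\rho\,m_\ell(\eta)-\rho^*m_\ell(\eta^*)$. Then for all $n\ge1$,
\begin{equation}\label{eq:samples}
\norm{\theta-\theta^*}_{L^2}^2\le Cn^{-2s}+C\Big(\sum_{\ell=1}^L\ \sum_{k\in\Z^2,\,|k|\le n}|\F g_\ell(k)|^2\Big)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
Take $G$ from Lemma \ref{lem:certificate}. By the definition of $V_L$, there are complex polynomials $w_\ell$, of degree at most $d$ for some $d\ge1$, such that
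\[
b\,G(\eta,\zeta)=\re\sum_{\ell=1}^Lw_\ell(\zeta)\,m_\ell(\eta).
\]
For $\eta,\eta^*\in\Sigma$ and $\zeta$ in a bounded set we have
\begin{equation}\label{eq:pointwise}
|\eta-\eta^*|^2\le2G(\eta,\zeta)+C|\zeta-\eta^*|^2,\qquad |G(\eta^*,\zeta)|\le C|\zeta-\eta^*|^2.
\end{equation}
The first inequality follows from the lemma if $|\zeta-\eta^*|\le\epsilon$, and from the boundedness of $G$ otherwise. The second follows from the double zero.

Composition with a smooth function vanishing at zero preserves bounded subsets of $B^s_{2,\infty}\cap L^\infty$ \cite[Theorem 2.87]{BCD}. Thus $\eta^*$ also has an extension of norm at most $C$ in this space. Cut it off inside $(-\pi,\pi)^2$, extend it periodically and truncate its Fourier series by a smooth multiplier. This gives an $\R^2$-valued trigonometric polynomial $\zeta$, with frequencies $|k|\le n/d$, such that
\[
\norm{\zeta}_{L^\infty(\R^2)}\le C,\qquad\norm{\zeta-\eta^*}_{L^2(\Omega)}\le Cn^{-s}.
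\]
Multiply the first inequality in \eqref{eq:pointwise} by $\rho b$ and integrate. Then
\[
\int_\Omega\rho b\,|\eta-\eta^*|^2dr\le2\int_\Omega\rho^*b^*G(\eta^*,\zeta)\,dr+2\re\sum_{\ell=1}^L\int_\Omega w_\ell(\zeta)g_\ell\,dr+Cn^{-2s}.
\]
The first term on the right is at most $Cn^{-2s}$ by the second inequality in \eqref{eq:pointwise}. Each $w_\ell(\zeta)$ is a trigonometric polynomial with frequencies $|k|\le n$ and is bounded by $C$. Parseval's identity and the Cauchy--Schwarz inequality complete the proof.
\end{proof}

To pass from the masks to the samples in \eqref{eq:samples} we use a standard type of extrapolation estimate; compare \cite{IN}. For $|g|\le1$ put $p_j(k)=\frac1{j!}\int_\Omega g(r)(-\mathrm{i}k\cdot r)^jdr$. Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|\F g(k)-\sum_{j<J}p_j(k)\Big|\le\pi\frac{|k|^J}{J!}\qquad(k\in\R^2,\ J\ge1).
\end{equation}

\begin{lemma}\label{lem:extrapolation}
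If $|g|\le1$ and $\norm{\F g}_{L^2(K_\ell)}\le1/N!$ for an integer $N\geq1$, then $|\F g(k)|\le Ce^{-N}$ for $|k|\le N/50$.
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, the polynomial $\sum_{j<N}p_j$ has norm at most $C^N/N!$ in $L^2(K_\ell)$. Expand it in the orthonormal Legendre polynomials of a square contained in $K_\ell$. Those of degree less than $N$ have monomial coefficients bounded by $C^N$. Hence $|p_j(k)|\le C^N|k|^j/N!$ for $j<N$, with a larger $C$. For $|k|\le N/50$, apply \eqref{eq:taylor} with $J=\lceil N/2\rceil$ to get
\[
|\F g(k)|\le\frac{N\,C^NN^{N/2}}{N!}+\pi\Big(\frac e{25}\Big)^{J}.
\]
The first term decays faster than every exponential, and $e/25<e^{-2}$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let every point of $\Sigma$ be exposed, and let $s,A>0$. There are $C,\delta_0>0$ such that \eqref{eq:rate} holds for all $0<\delta\le\delta_0$, all $\x^*\in\mathcal X_{s,A}$ and all feasible $\x$ with $\norm{Q(\x)-Q(\x^*)}\le\delta$.
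\end{theorem}

\begin{proof}
Let $N$ be the largest integer with $N!\le1/\delta$. By Stirling's formula, $N\sim\log(1/\delta)/\log\log(1/\delta)$. The functions $g_\ell$ are uniformly bounded, so Lemma \ref{lem:extrapolation} applies after division by a constant. With $n=N/50$, Proposition \ref{prop:samples} yields $\norm{\theta-\theta^*}_{L^2}^2\le CN^{-2s}+CNe^{-N}$.
\end{proof}

\begin{remark}
Suppose that the measured data satisfy $\|D^\delta-Q(\x^*)\|\le\delta$. The theorem applies, with $3\delta$ in place of $\delta$, to every feasible map whose residual is at most $2\delta$. This includes every map whose residual is at most twice the infimum over the feasible set. Such a map is specified without reference to $\delta$, $s$ or $A$. In particular, fitting the data below the noise level does not affect the bound.
\end{remark}

\subsection{Why regularization cannot improve the rate}
The following argument uses the Borsuk--Ulam theorem, as is customary for non-linear widths \cite{DHM}, together with the step functions of Hobby and Rice \cite{HR}.

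\begin{theorem}\label{thm:lower}
Consider any pulse sequence. Let $s>0$, and let $A$ be so large that $\mathcal X_{s,A/2}$ contains a constant map $(\rho_0,\theta_0)$ with $\theta_0$ in the interior of $C_{ad}$. For all small $\delta$ there are $\x^\pm=(\rho_0,\theta^\pm)\in\mathcal X_{s,A}$ such that
\[
\norm{Q(\x^+)-Q(\x^-)}\le\delta,\qquad
\norm{\theta^+-\theta^-}_{L^2}\ge\frac1C\left(\frac{\log\log(1/\delta)}{\log(1/\delta)}\right)^{s}.
\]
\end{theorem}

\begin{proof}
Let $N$ be as in the previous proof. The spatial moments of order less than $2N$ of $L$ complex functions form a vector in $\R^q$, where $q=2LN(2N+1)$. Choose $2q$ disjoint discs in $\Omega$ with centres $r_i$ and a common radius $h$ comparable to $1/N$. Fix a non-zero smooth $\R^2$-valued function $\varphi$ supported in the unit disc, and set
\[
\theta_\xi(r)=\theta_0+\epsilon h^s\sum_{i=1}^{2q}\xi_i\,\varphi\Big(\frac{r-r_i}h\Big),\qquad\xi\in[-1,1]^{2q}.
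\]
For each integer $j\ge0$ the perturbation has $H^j$-norm at most $C_j\epsilon h^{s-j}$. By interpolation its $H^s$-norm is at most $C\epsilon$. So $(\rho_0,\theta_\xi)\in\mathcal X_{s,A}$ for a small fixed $\epsilon$.

For $z$ in the unit sphere of $\R^{q+1}$, divide $[0,2q]$ into consecutive intervals of lengths $2qz_j^2$. Consider the step function equal to $\operatorname{sign}z_j$ on the $j$-th interval, and let $\xi_i(z)$ be its integral over $[i-1,i]$. The map $z\mapsto\xi(z)$ is continuous and odd. There are at most $q$ jumps, so at least $q$ of the numbers $\xi_i(z)$ are $\pm1$.

By the Borsuk--Ulam theorem there is a $z$ such that, with $\theta^\pm=\theta_{\pm\xi(z)}$, the functions $m_\ell(\theta^+)$ and $m_\ell(\theta^-)$ have the same moments of order less than $2N$, for all $\ell$. For large $N$, \eqref{eq:taylor} gives
\[
\norm{Q(\x^+)-Q(\x^-)}\le\frac{C^N}{(2N)!}\le\frac1{(N+1)!}<\delta.
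\]
Finally, $\norm{\theta^+-\theta^-}_{L^2}^2\ge4\epsilon^2h^{2s}qh^2\norm{\varphi}_{L^2}^2\ge N^{-2s}/C$.
\end{proof}

The datum $Q(\x^+)$ is compatible with both maps at noise level $\delta$. Every reconstruction method therefore has an error of the order \eqref{eq:rate} for one of them.

\begin{remark}
Proposition \ref{prop:samples} also covers finitely many measurements. If each frame provides the Cartesian samples with $|k|\le n$, and these are fitted up to $\delta$ in the Euclidean norm, then the error in $\theta$ is at most $C(n^{-s}+\sqrt\delta)$, however fine the reconstruction grid is. The term $n^{-s}$ is optimal, as one sees by using these samples in place of the moments in the last proof.
\end{remark}

\section{Pure and exposed tissues for a constant flip angle}\label{sec:geometry}

From now on $\alpha_\ell=\alpha\in(0,\pi/2)$ and $\phi_\ell=\ell\psi$, with a phase increment $\psi\in(-\pi,\pi]$. We abbreviate
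\[
c=\cos\alpha,\qquad\gamma=\cos\psi,\qquad\beta=(1+c)\gamma,\qquad\kappa=2-a.
\]

\subsection{A description of the space $V_L$}
The analysis of such transients through eigenvalues is classical \cite{Har}. We need the following explicit form. Put
\[
e_1=ca+\beta b,\qquad e_2=\beta ab+cb^2,\qquad e_3=ab^2,
\]
and define polynomials $h_j(a,b)$ by
\[
H(z)=\sum_{j\ge0}h_jz^j=\frac{1-\kappa z}{1-e_1z+e_2z^2-e_3z^3}.
\]

\begin{lemma}\label{lem:V}
\textup{(i)} If $\sin\psi\ne0$, then $V_L$ is spanned by $h_0,\dots,h_{L-1}$ and $bh_0,\dots,bh_{L-2}$. In particular, $V_2$ is the space of affine functions.

\textup{(ii)} If $\gamma=\pm1$, let $\lambda,\mu$ be the roots of $t^2-c(a+\gamma b)t+\gamma ab$. Then $V_L$ consists of the divided differences
\begin{equation}\label{eq:fP}
f_P=\frac{(\lambda-\kappa)P(\lambda)-(\mu-\kappa)P(\mu)}{\lambda-\mu},
\end{equation}
where $P$ is a real polynomial of degree less than $L$. If $L\ge3$, then \textup{(E1)} holds on all of $\mathcal D$.
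\end{lemma}

\begin{proof}
Put $(X_\ell,Y_\ell,Z_\ell)^\top=R_x(\alpha)R_{\phi_\ell}^\top M_{\ell-1}$. Then $m_\ell/b=e^{-\mathrm{i}\phi_\ell}(X_\ell+\mathrm{i}Y_\ell)$, so $V_L$ is spanned by the $X_\ell$ and $Y_\ell$ with $\ell\le L$. Let $X=\sum_{\ell\ge1}X_\ell z^{\ell-1}$, and define $Y$ and $Z$ likewise. Since $E$ commutes with $R_\phi$, the recursion \eqref{eq:bloch} becomes
\[
X=bz(\gamma X-Y\sin\psi),\quad cY-Z\sin\alpha=bz(X\sin\psi+\gamma Y),\quad Y\sin\alpha+cZ=azZ-\frac{1-\kappa z}{1-z}.
\]
Solving this system gives
\[
X=\frac{\sin\alpha\sin\psi}{1-z}\,bz\,H(z),\qquad Y=-\frac{\sin\alpha}{1-z}\,(1-\gamma bz)H(z).
\]
The factor $1/(1-z)$ does not change the span of the first $L$ coefficients. Together with $h_0=1$ and $h_1=(1+c)(a+\gamma b)-2$, this proves (i).

For $\gamma=\pm1$ we have $X=0$ and $(1-\gamma bz)H(z)=(1-\kappa z)/((1-\lambda z)(1-\mu z))$. The coefficient $d_j$ of $z^j$ in this series is $f_P$ with $P(t)=t^j$. Moreover $d_0=1$, $d_1=(1+c)a+c\gamma b-2$ and $d_2=c(a+\gamma b)d_1-\gamma ab$. The Jacobian determinant of $(d_1,d_2)$ with respect to $(a,\gamma b)$ is $c(1+c)\gamma b-2c-(1-c^2)a<0$, which gives (E1).
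\end{proof}

\subsection{Non-zero phase increments}

\begin{theorem}\label{thm:exposed}
Let $\psi\ne0$. There is an integer $L_0$, depending on $\alpha$, $\psi$ and $\Sigma$, such that every point of $\Sigma$ is exposed for $L\ge L_0$. For every $\Sigma$ one may take
\begin{enumerate}
\item[(i)] $L_0=3$ if $\psi\ne\pi$ and $(1+c)\gamma^2>c$, in particular if $0<|\psi|\le\pi/4$;
\item[(ii)] $L_0=6$ if $\psi=\pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta_0\in\Sigma$. The subscript $0$ denotes values at $\eta_0$.

\emph{Case (i).} The space $V_3$ contains the affine functions and
\[
h_2=e_1h_1-e_2=c(1+c)(a+\gamma b)^2+\big((1+c)\gamma^2-c\big)b^2-2e_1.
\]
This quadratic is strictly convex. Subtracting its tangent plane at $\eta_0$ gives (E2).

\emph{Case (ii).} The polynomial $t^2-c(a-b)t-ab$ is negative at $0$ and positive at $1$, so $\mu<0<\lambda<1<\kappa$. The roots are smooth global coordinates on $\mathcal D$, because $(a-b,ab)$ are. With $q(t)=(t-\lambda_0)(t-\mu_0)$ and $P(t)=-t\,q(t)^2$, formula \eqref{eq:fP} becomes
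\[
f_P=\frac{(\kappa-\lambda)\lambda\,q(\lambda)^2+(\kappa-\mu)|\mu|\,q(\mu)^2}{\lambda-\mu}.
\]
On compact subsets of $\mathcal D$ this element of $V_6$ is comparable to $(\lambda-\lambda_0)^2+(\mu-\mu_0)^2$. This gives (E2).

\emph{The remaining case.} Here $\sin\psi\ne0$ and $\beta^2\le c(1+c)$. We shall use a real eigenvalue to reduce the problem to a curve, and a complex eigenvalue to separate the points of that curve.

\emph{Step 1: the eigenvalues.} We work on the sector $\{a>b>0\}$. Since $\beta^2<4c$, the quadratic $q(\tau)=c\tau^2-\beta\tau+1$ is positive on $\R$. The polynomial $\chi(t)=t^3-e_1t^2+e_2t-e_3$ satisfies
\[
\chi(b\tau)=b^3q(\tau)\Big(\mathcal B(\tau)-\frac ab\Big),\qquad\mathcal B(\tau):=\frac{\tau(\tau^2-\beta\tau+c)}{q(\tau)}.
\]
Differentiation gives
\[
c\,q(\tau)^2\mathcal B'(\tau)=(c\tau^2-\beta\tau+c)^2+(1-c)\big(c(3+c)-\beta^2\big)\tau^2>0.
\]
Thus $\mathcal B$ is an increasing diffeomorphism of $\R$. Also $\mathcal B(1)=1$, and $\mathcal B(\tau)\ge\tau$ for $\tau\ge1$. Consequently $\chi$ has exactly one real root $\lambda=b\,\mathcal B^{-1}(a/b)$. This root is simple, lies in $(b,a]$ and has $\partial_a\lambda>0$. The other roots are $\mu$ and $\bar\mu$, with $\im\mu>0$, and all roots depend analytically on $\eta$. By partial fractions,
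\[
h_j=A_\lambda\lambda^j+\re(A_\mu\mu^j),\qquad
A_\lambda=\frac{\lambda(\lambda-\kappa)}{|\lambda-\mu|^2},\qquad A_\mu=\frac{2\mu(\mu-\kappa)}{\chi'(\mu)}.
\]
Here $A_\mu$ never vanishes, and $A_\lambda<0$ on $\mathcal D$.

\emph{Step 2: separating the modes.} Let $\Sigma'\subset\mathcal D$ be a compact neighbourhood of $\Sigma$. The ranges of $\lambda$, $\mu$ and $\bar\mu$ over $\Sigma'$ lie in the interiors of three disjoint closed rectangles. We choose their union symmetric about $\R$ and with connected complement. Let $p_1$ be a real and $p_2$ a complex polynomial. By Runge's theorem and symmetrization, there are real polynomials converging uniformly to $p_1(t)$, $p_2(t)$ and $\overline{p_2(\bar t)}$ on the respective rectangles. By Cauchy's estimates,
\begin{equation}\label{eq:modes}
A_\lambda\,p_1(\lambda)+\re\big(A_\mu\,p_2(\mu)\big)
\end{equation}
is then a limit of elements of $\bigcup_LV_L$, uniformly on $\Sigma'$ together with two derivatives.

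\emph{Step 3: a level curve.} The map $\eta\mapsto(e_1,e_2,e_3)$ is an injective immersion of the sector. Indeed, each level set of $e_3$ in the sector is a graph over an interval of values of $b$, and along it
\[
\frac{de_1}{db}=\beta-\frac{2ca}b,\qquad\frac{de_2}{db}=2cb-\beta a.
\]
The first derivative is negative throughout if $\beta\le2c$, and the second is if $\beta\ge2c$.

The level set $\{\lambda=\lambda_0\}$ is the graph $a=b\,\mathcal B(\lambda_0/b)$, $0<b<\lambda_0$. Along it, $(e_1,e_2,e_3)$ is a smooth function of $\mu$. Hence $b\mapsto\mu$ is injective with non-vanishing derivative. Let $I$ be a compact subarc which contains $\Sigma\cap\{\lambda=\lambda_0\}$ and has $\eta_0$ as an inner point. The function $W=A_\mu(\mu-\mu_0)^2/(b-b_0)^2$ extends continuously to $I$ and has no zeros there. By Mergelyan's theorem, every continuous function on the Jordan arc $\mu(I)$ is a uniform limit of polynomials. Approximating $2/W$, we find a polynomial $p$ with $\re(Wp(\mu))\ge1$ on $I$.

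\emph{Step 4: the exposing function.} For $T>0$ the function
\[
f=\re\big(A_\mu(\mu-\mu_0)^2p(\mu)\big)-TA_\lambda(\lambda-\lambda_0)^2
\]
is of the form \eqref{eq:modes}, and both terms have a double zero at $\eta_0$. The first term is at least $(b-b_0)^2$ on $I$, so its Hessian at $\eta_0$ is positive on the kernel of $\nabla\lambda$. The second term is non-negative on $\mathcal D$ and has Hessian $2T|A_\lambda|\nabla\lambda\otimes\nabla\lambda$ at $\eta_0$. For large $T$ the Hessian of $f$ is therefore positive definite, and $f>0$ on a punctured open ball about $\eta_0$. On the compact rest of $\Sigma$, the first term is positive wherever the second vanishes. Increasing $T$ further makes $f$ positive there too.

Approximate $f$ as in Step 2 and subtract from the approximation its tangent plane at $\eta_0$, which lies in $V_2$ and is small. A close enough approximation then satisfies (E2). So $\eta_0$ is exposed for some $L$. The openness in Lemma \ref{lem:certificate} and the compactness of $\Sigma$ give a single $L_0$.
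\end{proof}

\begin{remark}
The value $L_0=3$ is minimal, because $V_2$ contains only affine functions and so no interior point of $\Sigma$ is pure for $L=2$. Only the first $L_0$ pulses enter the proof. Hence \eqref{eq:rate} holds for every sequence that starts with these pulses, whatever flip angles and phases follow.

Case (ii) uses the alternating mode $\mu<0$. In practice this mode is often suppressed by a preparation pulse, which is not part of \eqref{eq:bloch}. The resulting mono-exponential signal is known to leave the relaxation times of the components of a mixture ambiguous \cite{Pfister}.
\end{remark}

\subsection{Zero phase increment and the critical curve}
Let $\psi=0$. Then $\lambda+\mu=c(a+b)$ and $\lambda\mu=ab$, and the roots are non-real on
\[
\mathcal O=\{\eta\in\mathcal D:\ c^2(a+b)^2<4ab\}.
\]
Put $u=a-b$ and
\[
S=2\kappa-\lambda-\mu,\qquad\Pi=(\kappa-\lambda)(\kappa-\mu)=(\kappa-a)(\kappa-b)+(1-c)\kappa(a+b).
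\]
All three quantities are positive on $\mathcal D$. In particular, real roots are smaller than $\kappa$. The local geometry is governed by the polynomial
\begin{equation}\label{eq:Gamma}
\Gamma=(2ab\sin^2\alpha-c^2u^2)\,\Pi-u\big(a^2\sin^2\alpha+c(a-c\kappa)u\big)S.
\end{equation}
Where $\lambda\ne\mu$ we use the roots as coordinates, with Wirtinger derivatives if $\mu=\bar\lambda$. In the Appendix we show that
\begin{equation}\label{eq:Lambda}
\Lambda:=\partial_\lambda\partial_\mu\log\frac{\kappa-\lambda}{\kappa-\mu}=\frac{(\lambda-\mu)\,\Gamma}{c^2u^3\Pi^2}.
\end{equation}
We call $\mathcal Z=\{\eta\in\mathcal O:\Gamma(\eta)=0\}$ the \emph{critical curve}.

\begin{lemma}\label{lem:curve}
The set $\mathcal Z$ is non-empty. It contains at most one point for each $a$, and $\partial_b\Gamma\ne0$ on it.
\end{lemma}

\begin{proof}
Substitute $b=a-u$ in \eqref{eq:Gamma} and put $\Pi_0=2(1-c)+2(1+c)(1-a)^2$. The cubic terms cancel, and
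\begin{equation}\label{eq:quadratic}
\Gamma=\Gamma_0-\Gamma_1u+\Gamma_2u^2,
\end{equation}
where
\begin{gather*}
\Gamma_0=2a^2\Pi_0\sin^2\alpha,\qquad\Gamma_1=2a\big(\Pi_0+2a(1-c)\big)\sin^2\alpha,\\
\Gamma_2=a\big((2+c)a-4c\big)\sin^2\alpha-2c(1-c)+2c(1+c)(1-a)^2.
\end{gather*}
Since $\Pi_0>2a(1-c)$, we have $\Gamma_1/\Gamma_0<2/a$. If \eqref{eq:quadratic} had two roots in $(0,a)$, counted with multiplicity, the sum $\Gamma_1/\Gamma_0$ of their reciprocals would exceed $2/a$. So there is at most one such root, and it is simple.

On the line $a=1$ we have $\Gamma>0$ at $b=1$. At the point $b\in(0,1)$ with $c^2(1+b)^2=4b$ we have $c^2u^2=4b\sin^2\alpha$, and both terms in \eqref{eq:Gamma} are negative. Hence, for $a$ slightly below $1$, the function $\Gamma(a,\cdot)$ changes sign on a segment contained in $\mathcal O$.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $\psi=0$.
\begin{enumerate}
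\item[(i)] Every point of $\mathcal Z$ in the interior of $\Sigma$ has a neighbourhood that contains no pure tissue, for any $L$. More precisely, each $\eta_0$ in this neighbourhood is represented, for all $L$ simultaneously, by a measure on a closed curve around $\eta_0$.
\item[(ii)] Let $L\ge6$, and let $\eta_0\in\mathcal D$ satisfy $\Gamma(\eta_0)\ne0$ or $\eta_0\notin\overline{\mathcal O}$. If $\Sigma$ lies in a sufficiently small neighbourhood of $\eta_0$, then every point of $\Sigma$ is exposed.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) On $\mathcal O$ let $\lambda$ be the root in the upper half-plane. Since $(a+b,ab)$ are global coordinates on $\mathcal D$, the map $\eta\mapsto\lambda$ is a diffeomorphism of $\mathcal O$ onto an open set. We regard $\kappa$ as a function of $\lambda$ and put
\[
F=\lambda-\kappa,\qquad\varphi=\arg F\in(0,\pi).
\]
Then \eqref{eq:fP} and \eqref{eq:Lambda} read
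\begin{equation}\label{eq:elliptic}
f_P=\frac{\im\big(F\,P(\lambda)\big)}{\im\lambda},\qquad\Delta\varphi=\frac{4\,\Gamma\im\lambda}{c^2u^3\Pi^2}.
\end{equation}

Let $B$ be an open disc whose closure lies in the image of $\Sigma\cap\mathcal O$. Let $\lambda_0\in B$, and let $\omega$ be the harmonic measure on $\partial B$ with pole $\lambda_0$. We claim that the single real equation
\begin{equation}\label{eq:mean}
\int_{\partial B}\varphi\,d\omega=\varphi(\lambda_0)
\end{equation}
yields a representing measure on $\partial B$. Since $\varphi$ is smooth, there is a function $\Phi$, holomorphic in $B$ and continuous on $\overline B$, with $\im\Phi=\varphi$ on $\partial B$. By \eqref{eq:mean}, $\im\Phi(\lambda_0)=\varphi(\lambda_0)$. After adding a real constant we have $e^{\Phi(\lambda_0)}=F(\lambda_0)$. On $\partial B$ the quotient $e^\Phi/F$ is positive, so
\[
d\nu=\frac{\im\lambda}{\im\lambda_0}\,\frac{e^\Phi}F\,d\omega
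\]
is a positive measure. For every real polynomial $P$,
\[
\int f_P\,d\nu=\frac{1}{\im\lambda_0}\im\int e^\Phi P\,d\omega=\frac{\im\big(F(\lambda_0)P(\lambda_0)\big)}{\im\lambda_0}=f_P(\eta_0).
\]
The choice $P=1$ shows that $\nu$ has mass one. This proves the claim.

It remains to solve \eqref{eq:mean}. Let $\lambda_c$ correspond to the given point of $\mathcal Z$. By \eqref{eq:elliptic} and Lemma \ref{lem:curve}, $\Delta\varphi$ vanishes at $\lambda_c$ and its gradient does not. In a suitably rotated coordinate $z$ centred at $\lambda_c$,
\[
\varphi=(\text{a harmonic polynomial})+v\,|z|^2\re z+O(|z|^4),\qquad v\ne0.
\]
For $|t|\le1/2$ let $B_t$ be the disc of radius $\epsilon$ about $z=\epsilon t$. Let $\Psi(\lambda_0,t)$ be the left side of \eqref{eq:mean} minus the right side, for $B=B_t$. On the boundary, where $z=\epsilon(t+w)$ with $|w|=1$,
\[
|z|^2z=\epsilon^3\big(t(t+w)^2+t^2\bar w+2t+w\big).
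\]
The right side is harmonic in $w$. Evaluating it at the pole $w=-t$ gives
\[
\Psi(\lambda_c,t)=v\,\epsilon^3t(1-t^2)+O(\epsilon^4).
\]
Fix $\epsilon$ so small that all the discs are admissible and $\Psi(\lambda_c,\pm1/2)$ have opposite signs. These signs persist for all $\lambda_0$ near $\lambda_c$. For each such $\lambda_0$, the intermediate value theorem gives a $t$ with $\Psi(\lambda_0,t)=0$.

(ii) It suffices to find $f\in V_6$ with a double zero and positive definite Hessian at $\eta_0$. Indeed, (E1) holds by Lemma \ref{lem:V}, so $\eta_0$ is then exposed relative to a small box centred at $\eta_0$. By Lemma \ref{lem:certificate} all nearby points are exposed relative to that box, and hence relative to any smaller box containing them.

If $\eta_0\notin\overline{\mathcal O}$, the roots are real, say $\mu<\lambda<\kappa$. Take $t_0\in(\mu_0,\lambda_0)$ and
\[
P(t)=(t_0-t)(t-\lambda_0)^2(t-\mu_0)^2.
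\]
By \eqref{eq:fP}, $f_P$ is comparable to $(\lambda-\lambda_0)^2+(\mu-\mu_0)^2$ near $\eta_0$, as required.

Now let $\Gamma(\eta_0)\ne0$. Consider the linear map which sends the six coefficients of $P$ to the derivatives of $f_P$ of order at most two in $(a,b)$. We claim that its determinant is a non-zero constant multiple of $u\Pi\Gamma$. Then these derivatives can be prescribed at $\eta_0$, and the proof is complete.

Both sides of the claim are polynomials in $(a,b)$, so we may work in the open region where the roots are real and distinct. There
\[
f_P=\frac{\kappa-\mu}{\lambda-\mu}\,g,\qquad g=P(\mu)-\varrho P(\lambda),\qquad\varrho=\frac{\kappa-\lambda}{\kappa-\mu}.
\]
Up to non-zero constants, the determinant is the product of four factors.
\begin{itemize}
\item Passing from the coefficients to the values of $P,P',P''$ at $\lambda$ and $\mu$ gives the confluent Vandermonde determinant $(\lambda-\mu)^9$.
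\item Passing to the derivatives of $g$ in $(\lambda,\mu)$ gives $\varrho(\varrho\varrho_{\lambda\mu}-\varrho_\lambda\varrho_\mu)=\varrho^3\Lambda$. Indeed, the values at $\mu$ occur only in $g,g_\mu,g_{\mu\mu}$, with coefficient one. The remaining block belongs to $g_\lambda,g_{\lambda\mu},g_{\lambda\lambda}$.
\item Multiplying $g$ by $(\kappa-\mu)/(\lambda-\mu)$ is a triangular operation and gives the sixth power of this function.
\item Changing coordinates to $(a,b)$ gives the fourth power of the Jacobian determinant $\pm cu/(\lambda-\mu)$: one power from the gradient and three from the Hessian.
\end{itemize}
The product is $c^4u^4\Pi^3\Lambda/(\lambda-\mu)$, which equals $c^2u\Pi\Gamma$ by \eqref{eq:Lambda}.
\end{proof}

The only points of $\mathcal D\setminus\mathcal Z$ not covered by (ii) are the zeros of $\Gamma$ on the ray $c^2(a+b)^2=4ab$. There are finitely many, since $\Gamma$ is a polynomial and is negative where this ray meets $a=1$.

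\subsection{Numerical values}
The experiments in \cite[Section 5]{DHP} use $\psi=0$ and three pairs $(TR,\alpha)$. Table \ref{tab:curve} lists points of the corresponding critical curves, obtained from the quadratic \eqref{eq:quadratic}. They lie inside the parameter range of the brain phantom used there, and close to the values $T_1=685$\,ms, $T_2=65$\,ms quoted there for white matter.

\begin{table}[ht]
\caption{The value of $T_2$ on the critical curve, rounded to milliseconds}\label{tab:curve}
\begin{tabular}{l|ccc}
\hline
$(TR,\alpha)$&$(40\,\mathrm{ms},40^\circ)$&$(20\,\mathrm{ms},20^\circ)$&$(10\,\mathrm{ms},10^\circ)$\\\hline
$T_1=685$\,ms&69&61&56\\
$T_1=1000$\,ms&72&63&58\\\hline
\end{tabular}
\end{table}

By Theorems \ref{thm:iff} and \ref{thm:critical}, a map that takes values close enough to this curve on a set of positive measure is unstable for every number of frames. This does not conflict with the reconstructions in \cite{DHP}. Their pixel grid matches the $k$-space grid, which excludes the finer oscillations that cause the instability. By Theorem \ref{thm:exposed}, any increment $0<|\psi|\le\pi/4$ removes the instability on the whole parameter box.

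\section{Concluding remarks}
We have seen that the three unknown maps of the integrated qMRI model behave differently. The density requires regularization. For every constant acute flip angle and every non-zero phase increment, the relaxation times do not, once $L_0$ frames are available. Box constraints and a small residual already give the optimal order of convergence. By Corollary \ref{cor:tcc}, this effect cannot be captured by linearization.

The results have limits. They use a real density that is bounded away from zero, and they do not cover an unknown complex phase. Our constants are not uniform as $\psi\to0$ or $TR\to0$, so regularization may well be useful at a given noise level. We also do not prove that a particular iteration reaches a small residual. Two natural next problems are to design pulse sequences that minimize the constant in \eqref{eq:samples}, and to analyse the projected Levenberg--Marquardt method with this estimate in place of the tangential cone condition.

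\appendix
\section*{Appendix: Proof of the identity \eqref{eq:Lambda}}
For $\psi=0$ we have $ca^2-(\lambda+\mu)a+c\lambda\mu=0$ and $2ca-\lambda-\mu=cu$. Implicit differentiation gives
\[
a_\lambda=\frac{a-c\mu}{cu},\qquad a_\mu=\frac{a-c\lambda}{cu},\qquad cu\,a_{\lambda\mu}=a_\lambda+a_\mu-c-2c\,a_\lambda a_\mu.
\]
Inserting $\lambda+\mu=c(a+b)$ and $\lambda\mu=ab$, we find
\[
a_\lambda a_\mu=\frac{a^2\sin^2\alpha}{c^2u^2},\qquad a_\lambda+a_\mu-c=\frac{2a\sin^2\alpha}{cu},\qquad a_{\lambda\mu}=-\frac{2ab\sin^2\alpha}{c^2u^3}.
\]
Put $F_1=\kappa-\lambda$ and $F_2=\kappa-\mu$. Since $\kappa=2-a$,
\[
\Lambda=-a_{\lambda\mu}\Big(\frac1{F_1}-\frac1{F_2}\Big)-a_\lambda a_\mu\Big(\frac1{F_1^2}-\frac1{F_2^2}\Big)-\Big(\frac{a_\mu}{F_1^2}-\frac{a_\lambda}{F_2^2}\Big).
\]
Now $F_2-F_1=\lambda-\mu$, $F_1+F_2=S$ and $F_1F_2=\Pi$. Moreover $cu\,a_\mu=a-c\kappa+cF_1$ and $cu\,a_\lambda=a-c\kappa+cF_2$. Therefore
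\[
\frac{\Pi^2\Lambda}{\lambda-\mu}=-a_{\lambda\mu}\Pi-a_\lambda a_\mu S-\frac{(a-c\kappa)S+c\,\Pi}{cu}.
\]
After multiplication by $c^2u^3$, the right side is the polynomial $\Gamma$ in \eqref{eq:Gamma}.

\end{document}
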